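# Explicit Tasks beyond the Square-Root Bound for Binary, Multivalued and Continuous Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every prime $p\equiv 3\pmod 4$ we write down $N=p^2-1$ functions on $N$ objects. We show that a perceptron needs at least $N^{11/20}/(\log N)^{O(1)}$ inputs to represent all of them, however the objects are encoded as pattern vectors. This is done for (1) the $q$-state perceptron, for every $q\ge2$, and (2) the continuous perceptron with any fixed tolerance below $\sqrt2$. The case $q=2$ gives explicit $N\times N$ matrices whose sign-rank exceeds Forster's bound $\sqrt N$ by a power of $N$. The proof rests on a general criterion that combines the spectrum of a matrix with the spectra of its submatrices.

## 1 Forster's Bound

The perceptron theorems of Rosenblatt and of Georgiou [Geo93] say that a binary, multivalued or continuous perceptron learns whatever it can represent. Georgiou also observes that a single complex neuron can handle any number of classes. This raises a question: if we are free to choose the encoding of the patterns, how many inputs does the neuron need for a given family of functions?

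For the binary perceptron, list $N$ functions on $N$ objects as the columns of a $\pm1$ matrix $D$. Up to one threshold weight, the answer is the *sign-rank* of $D$, the least rank of a real matrix with the same signs. Almost all matrices have sign-rank of order $N$ [AFR85], but this is proved by counting and exhibits none of them.

The central result for specific matrices is Forster's theorem [For02]: the sign-rank is at least $N$ divided by the largest singular value of $D$. This gives $\sqrt N$ for a Hadamard matrix, and it cannot give more for any matrix. Extensions and the other standard methods are discussed in [RS10, AMY16, HHP+22]. To my knowledge, no explicit family of square matrices has been shown to have sign-rank of larger order than $\sqrt N$.

Here the exponent is raised from $1/2$ to $11/20$, for (1) the Multivalued Perceptron and (2) the Continuous Perceptron. The binary perceptron is a special case. The idea is that a representation close to Forster's bound must concentrate its large net inputs in small submatrices. There they reveal a bias in the desired outputs, and we choose outputs that have no such bias.

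The new step is the criterion in Lemma 2. The arithmetic to which it is applied has earlier sources. Our matrix is Bourgain's paraboloid extractor [Bou05, Lew19], and the count of right angles follows Pach and Sharir [PaS92]. The incidence bound in Lemma 3 is not claimed as new: I recall its statement, and that its proof uses the polynomial method, from Lewko [Lew26]. Since that attribution is from memory, a full proof is included.

## 2 The pattern and weight space

A *task* is an $N\times N$ matrix $D$, $N\ge3$, with entries on the unit circle. The entry $D(x,y)$ is the desired output of function $y$ on object $x$.

A perceptron with $n$ inputs encodes object $x$ by a vector $\mathbf X_x\in\mathbb C^{n+1}$ with last component 1. It implements function $y$ by a weight vector $\mathbf W_y\in\mathbb C^{n+1}$. Both assignments are arbitrary. The matrix of net inputs

$$H(x,y)=\mathbf W_y^T\mathbf X_x$$

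has rank at most $n+1$. For $0<\eta\le1$, a matrix $H$ is *$\eta$-aligned* with $D$ if

$$\operatorname{Re}\big(\overline{D(x,y)}\,H(x,y)\big)\ \ge\ \eta\,|H(x,y)|\ >\ 0\qquad\text{for all }x,y. \tag{1}$$

Multiplying rows and columns of $H$ by positive numbers preserves both this property and the rank.

We write $(u|v)=u^T\overline v$ for the scalar product, $M^*$ for the conjugate transpose, and $M_{S,T}$ for the submatrix with rows $S$ and columns $T$. The Schatten norm $\|M\|_a$ is the $\ell^a$ norm of the singular values. Thus $\|M\|_\infty$ is the operator norm and $\|M\|_2^2=\sum|M(x,y)|^2$. We use the following standard facts.

* **(F1)** $|\operatorname{tr}M^*M'|\le\|M\|_4\|M'\|_{4/3}$ and $\|M\|_{4/3}\le\|M\|_1^{1/2}\|M\|_2^{1/2}$.
* **(F2)** If $M(x,y)=(u_x|v_y)$ for unit vectors, then $\|M_{S,T}\|_1\le\sqrt{|S||T|}$.
* **(F3)** The entrywise product of two positive semidefinite matrices is positive semidefinite, and their ordinary product has nonnegative trace.
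* **(F4)** If $U,V$ are positive semidefinite, then $\|\sqrt U-\sqrt V\|_2^2\le\|U-V\|_1$ [PoS70].

Our tasks are built from complex integers. Let $p\equiv3\pmod4$ be prime. Then $\mathbb F=\mathbb Z[i]/(p)$ is a field with $p^2$ elements, and the norm $\nu(x_1+ix_2)=x_1^2+x_2^2\in\mathbb F_p$ vanishes only at 0. Objects and functions are both indexed by the $N=p^2-1$ nonzero elements of $\mathbb F$. Put

$$\tau(x,y)=\nu(xy-1)\in\{0,1,\dots,p-1\}. \tag{2}$$

This number is computed with a constant number of arithmetic operations modulo $p$.

## 3 The Multivalued Perceptron

The $q$-state perceptron gives the $q$-th root of unity $d$ as output when its net input $h\neq0$ satisfies $|\arg(h/d)|<\pi/q$. Consider the task

$$D_q(x,y)=\exp\left(\frac{2\pi i}{q}\left\lfloor\frac{q\,\tau(x,y)}{p}\right\rfloor\right). \tag{3}$$

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $p\equiv3\pmod4$ be prime, $N=p^2-1$, and $q\ge2$. If a $q$-state perceptron with $n$ inputs produces all the outputs of $D_q$, then*

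$$n+1\ \ge\ \frac{c\,N^{11/20}}{(\log N)^C}.$$

The proof uses five lemmas. The first two concern arbitrary matrices, and the other three concern the numbers (2). We start with a two-sided form of Forster's normalization, obtained by minimizing lengths as in [KN79].

**Lemma 1** *Let $H$ be an $N\times N$ matrix of rank $r$ with no zero entry. After multiplying its rows and columns by positive numbers, we can write $H(x,y)=(u_x|v_y)$ with unit vectors in $\mathbb C^r$, in such a way that*

$$\|H_{S,T}\|_2^2\ge\frac{N^2}{2r}\qquad\text{whenever }|S|,|T|\ge 0.9N. \tag{4}$$

**Proof:** Start with any factorization $H(x,y)=(u_x|v_y)$ in $\mathbb C^r$. For invertible $g$, the vectors $gu_x$ and $(g^*)^{-1}v_y$ give another one. Let

$$\Phi(g)=\sum_x\log\|gu_x\|+\sum_y\log\|(g^*)^{-1}v_y\|.$$

By Cauchy–Schwarz, $\Phi(g)\ge\sum_x\log|H(x,x)|$. Choose $g$ with $\Phi(g)$ within $N/800$ of the infimum. Normalize the resulting vectors, and call them $u_x,v_y$ again. Put $U=\sum u_xu_x^*$ and $V=\sum v_yv_y^*$.

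If $Z$ is Hermitian with $\|Z\|_\infty\le1$ and $u$ is a unit vector, Hoeffding's lemma gives $\log\|e^{\varepsilon Z}u\|\le\varepsilon\,u^*Zu+\varepsilon^2$. Take $Z=-\operatorname{sign}(U-V)$. Then

$$-\frac N{800}\le\Phi(e^{\varepsilon Z}g)-\Phi(g)\le-\varepsilon\|U-V\|_1+2N\varepsilon^2 .$$

With $\varepsilon=1/40$ we get $\|U-V\|_1\le0.1N$.

Let $U',V'$ be the sums restricted to $S,T$. Their traces are at least $0.9N$, and $\|U'-V'\|_1\le0.3N$. By (F4) and Cauchy–Schwarz,

$$0.75N\le\operatorname{tr}\big(\sqrt{U'}\sqrt{V'}\big)\le\sqrt r\,\big\|\sqrt{U'}\sqrt{V'}\big\|_2=\sqrt{r\operatorname{tr}U'V'} .$$

Since $\operatorname{tr}U'V'=\|H_{S,T}\|_2^2$, this proves (4). ∎

**Lemma 2** *Let $D$ be a task, $P=\sqrt N$, $K\ge1$ and $\gamma>0$. Suppose that $\|D\|_\infty\le KP$ and that, for all sets $S,T$,*

$$\|D_{S,T}\|_4^4\ \le\ \gamma N\,|S|\,|T|\left(1+\frac{|S|}P\right)^{1/2}\left(1+\frac{|T|}P\right)^{1/2}. \tag{5}$$

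*Then every matrix $H$ that is $\eta$-aligned with $D$ has rank*

$$r\ \ge\ c\left(\frac{\eta}{K\log N}\right)^{C}\sqrt N\;\gamma^{-1/5}, \tag{6}$$

*where $c,C>0$ are absolute constants.*

The bound on $\|D\|_\infty$ alone implies (5) with $\gamma=K^2$. The gain over Forster's bound comes from taking $\gamma$ small.

**Proof:** In this proof $a\lesssim b$ means $a\le C(K\eta^{-1}\log N)^Cb$ for an absolute constant $C$. Normalize $H$ by Lemma 1, so that $|H(x,y)|\le1$.

*Step 1: removing heavy rows and columns.* By (1),

$$\eta\sum_x|H(x,y)|\le\Big\|\sum_x\overline{D(x,y)}\,u_x\Big\|.$$

The squares of the right side sum over $y$ to at most $\|D\|_\infty^2N$. Hence at most $N/20$ columns have absolute sum above $\sqrt{20}\,KP/\eta$. The same holds for rows. Delete these rows and columns.

Let $L=\lceil\log_2(4N)\rceil$, and repeat the following operation. If the current submatrix has sum of squared magnitudes $Q_0$, delete the rows and columns whose squared length exceeds $20LQ_0/N$. Stop if the remaining sum is at least $Q_0/2$.

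Each round deletes at most $N/(20L)$ rows and at most as many columns. So (4) applies throughout the first $L$ rounds, and the sum stays at least $N^2/(2r)\ge N/2$. It starts at no more than $N^2$, so it cannot be halved $L$ times. The process therefore stops within $L$ rounds.

Call the final submatrix $B$, and define $\mu$ by $\|B\|_2^2=\mu P^3$. Every row and every column of $B$ satisfies

$$\sum|B|\lesssim P,\qquad\sum|B|^2\lesssim\mu P. \tag{7}$$

By (4), (7) and $|B(x,y)|\le1$,

$$\frac P{2r}\le\mu\lesssim1. \tag{8}$$

It remains to prove that $\mu^5\lesssim\gamma$.

*Step 2: many columns overlap.* Let $B=\sum_j\sigma_ja_jb_j^*$ be a singular value decomposition. By (F2), $\sum\sigma_j\le N$. Put $\lambda=\mu P/2$ and define

$$B_1=\sum_{\sigma_j\ge\lambda}\sigma_ja_jb_j^*,\qquad F=\sum_{\sigma_j\ge\lambda}\sigma_ja_ja_j^*,\qquad G=\sum_{\sigma_j\ge\lambda}\sigma_jb_jb_j^* .$$

The squares of the omitted singular values sum to at most $\lambda N=\mu P^3/2$. Summing over all entries and using Hölder's inequality, we get

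$$\frac{\mu P^3}2\le\sum B\,\overline{B_1}\le\Big(\sum|B|\Big)^{1/2}\Big(\sum|B|^2\Big)^{1/4}\Big(\sum|B_1|^4\Big)^{1/4}.$$

Since $\sum|B|\lesssim P^3$, it follows that $\sum|B_1|^4\gtrsim\mu^3P^3$.

Consider the vectors $\alpha_x=(\sqrt{\sigma_j}\,a_j(x))$ and $\beta_y=(\sqrt{\sigma_j}\,b_j(y))$, indexed by the $j$ with $\sigma_j\ge\lambda$. The entries of $B_1$, $F$ and $G$ are $(\alpha_x|\beta_y)$, $(\alpha_x|\alpha_{x'})$ and $(\beta_y|\beta_{y'})$. Apply Cauchy–Schwarz to the tensors

$$\sum_x\alpha_x\otimes\alpha_x\otimes\overline\alpha_x\otimes\overline\alpha_x\qquad\text{and}\qquad\sum_y\beta_y\otimes\beta_y\otimes\overline\beta_y\otimes\overline\beta_y .$$

This gives $\big(\sum|B_1|^4\big)^2\le\sum|F|^4\cdot\sum|G|^4$. The hypotheses and (7) are unchanged by taking conjugate transposes. We may therefore assume that

$$\sum|G|^4=zP^3\qquad\text{with}\qquad z\gtrsim\mu^3. \tag{9}$$

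The matrix $B^*B-\lambda G$ is positive semidefinite. By (F3), so is the matrix with entries $G(y,y')|G(y,y')|^2$. Their product has nonnegative trace, and so

$$\lambda zP^3\ \le\ \sum_{y'}\ \sum_{x,y}|B(x,y')|\;|G(y,y')|^3\;|B(x,y)|. \tag{10}$$

The matrix $B^*B-G^2$ is also positive semidefinite. Its diagonal and (7) give

$$\sum_y|G(y,y')|^2\lesssim\mu P\qquad\text{for every }y'. \tag{11}$$

*Step 3: every submatrix is light.* Let $S,T$ be sets of rows and columns of $B$, with $|S|=sP$ and $|T|=tP$. By (F2) and (7),

$$\|B_{S,T}\|_1\le P\sqrt{st},\qquad\|B_{S,T}\|_2^2\lesssim\mu P^2t .$$

Combining (1), (F1) and (5), we obtain

$$\sum_{S\times T}|B|\le\eta^{-1}\|D_{S,T}\|_4\|B_{S,T}\|_{4/3}\lesssim(\gamma\mu)^{1/4}P^2\,\big(s^{1/2}+s^{5/8}\big)\big(t^{3/4}+t^{7/8}\big). \tag{12}$$

We need a weighted form of (12). Let $f\ge0$ be a function on at most $N$ points, with values $f_1\ge f_2\ge\cdots$, and let $0<\theta<1$. Since $f_j\le j^{-\theta}(\sum f^{1/\theta})^\theta$,

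$$\int_0^\infty|\{f>\xi\}|^\theta\,d\xi=\sum_j\big(j^\theta-(j-1)^\theta\big)f_j\le\sum_jj^{\theta-1}f_j\le(1+\log N)\Big(\sum f^{1/\theta}\Big)^\theta .$$

Write $\langle f\rangle=P^{-1}\sum f$. Integrating (12) over the level sets of two nonnegative functions $f,g$ gives

$$\sum_{x,y}f(x)g(y)|B(x,y)|\lesssim(\gamma\mu)^{1/4}P^2\Big(\langle f^2\rangle^{1/2}+\langle f^{8/5}\rangle^{5/8}\Big)\Big(\langle g^{4/3}\rangle^{3/4}+\langle g^{8/7}\rangle^{7/8}\Big). \tag{13}$$

*Step 4: comparing the two estimates.* Fix $y'$, and take $f(x)=|B(x,y')|$ and $g(y)=|G(y,y')|^3$.

By (7), $\langle f\rangle\lesssim1$ and $\langle f^2\rangle\lesssim\mu$. Hölder's inequality gives $\langle f^{8/5}\rangle\le\langle f\rangle^{2/5}\langle f^2\rangle^{3/5}\lesssim\mu^{3/5}$. Since $\mu\lesssim1$, the factor involving $f$ in (13) is $\lesssim\mu^{3/8}$.

Put $m(y')=\langle|G(\cdot,y')|^4\rangle=\langle g^{4/3}\rangle$. By Hölder's inequality and (11), $\langle g^{8/7}\rangle\lesssim m(y')^{5/7}\mu^{2/7}$. So the factor involving $g$ in (13) is $\lesssim m(y')^{3/4}+\mu^{1/4}m(y')^{5/8}$.

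By (9), $\sum_{y'}m(y')=zN$. Concavity gives $\sum_{y'}m(y')^\theta\le Nz^\theta$ for $0<\theta<1$. Insert these bounds in (10) and divide by $P^4$:

$$\mu z\lesssim\gamma^{1/4}\big(\mu^{5/8}z^{3/4}+\mu^{7/8}z^{5/8}\big).$$

Now divide by $\mu z$, and use $z\gtrsim\mu^3$ and $\mu\lesssim1$:

$$1\lesssim\gamma^{1/4}\big(\mu^{-9/8}+\mu^{-5/4}\big)\lesssim\gamma^{1/4}\mu^{-5/4}.$$

Thus $\mu^5\lesssim\gamma$, and (6) follows from (8). ∎

To verify (5) for our task we need a Szemerédi–Trotter theorem in characteristic $p$.

**Lemma 3** *In a plane over a field of characteristic $p$, the number of incidences between $m$ points and $l$ lines is at most $C_0\,\phi(m,l)$, where $C_0$ is an absolute constant and*

$$\phi(m,l)=(ml)^{2/3}+m+l+\frac{ml}p .$$

**Proof:** Let $C_0$ be large, and take a counterexample with $m+l$ minimal. The number of incidences is always at most $l+m^2$ and at most $m+l^2$. Hence $l<m^2$ and $m<l^2$, so that $m,l\le(ml)^{2/3}$. It follows that $\phi(m,l)-\phi(m-1,l)\ge\phi(m,l)/(3m)$, and similarly for lines.

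By minimality, each point is on at least $a$ lines and each line contains at least $b$ points, where $a=C_0\phi(m,l)/(3m)$ and $b=C_0\phi(m,l)/(3l)$. These numbers satisfy

$$am=bl,\qquad a,b\ge\frac{C_0}3,\qquad a\ge\frac{C_0l}{3p},\qquad a^2b\ge\frac{C_0^3\,l}{27}. \tag{14}$$

Also $a\le m$, because every line through a given point contains another point. After enlarging the field $\Bbbk$ and changing coordinates, all the lines have the form $y=sx+t$.

*Sampling.* Put $e=\lfloor a/400\rfloor\ge a/500$, and select each line independently with probability $1/100$. Call a point good if it is on at least $2e$ selected lines. Call a line good if at least half of its points are good.

By Chebyshev's inequality a point fails to be good with probability at most $400/a\le1/100$. So a line fails with probability at most $1/50$. By Markov's inequality, some selection has at most $l/50$ selected lines and at least $0.9\,l$ good lines. Fix it.

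*Interpolation.* Put $d=\lfloor l/(25e)\rfloor\le20l/a$. By (14), $d<p$ and $d<be/2$. Consider polynomials $R(x,y,s)$ of total degree at most $d$ in $(x,y)$ and degree at most $e$ in $s$. They form a space of dimension

$$\tfrac12(d+1)(d+2)(e+1)>(d+1)\,l/50 .$$

Say that $R$ *vanishes on* the line $(s,t)$ if $R(x,sx+t,s)$ is the zero polynomial in $x$. This imposes $d+1$ linear conditions. Hence some $R\ne0$ vanishes on every selected line.

Let $\Delta=\partial_x+s\,\partial_y$, which differentiates along lines. For $j<e$, the polynomial $\Delta^jR$ vanishes on the selected lines and has degree less than $2e$ in $s$. At a good point it has $2e$ distinct roots in $s$, so it is zero there for all $s$.

Thus along *any* line through a good point, the derivatives of $R$ of orders $0,\dots,e-1$ vanish at that point. Since $d<p$, the restriction of $R$ to the line is either zero or has a root of multiplicity at least $e$ there. Since $be/2>d$, the polynomial $R$ vanishes on all good lines.

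*Counting.* On each good line some irreducible factor $R_j$ of $R$ vanishes. Let $d_j$ be the degree of $R_j$ in $(x,y)$, so that $\sum d_j\le d$.

Suppose first that $\Delta R_j\ne0$. It has smaller degree in $(x,y)$ than $R_j$, so the two are coprime. By Gauss's lemma they remain coprime in $\Bbbk(x)[y,s]$. Each line on which $R_j$ vanishes gives a different common zero $(y,s)=(sx+t,s)$. Their bidegrees in $(y,s)$ are at most $(d_j,e)$ and $(d_j,e+1)$. By Bézout's theorem in $\mathbb P^1\times\mathbb P^1$, they have at most $d_j(2e+1)$ common zeros. Such factors therefore account for at most $3de\le0.12\,l$ lines.

Suppose next that $\Delta R_j=0$. Then $R_j(x,sx+t,s)$ does not depend on $x$, since its degree in $x$ is less than $p$. So the product of these factors has the form $J(s,y-sx)$. Its degree in $s$ equals the total degree of $J$, which is therefore at most $e$.

Let $l_1$ of our lines satisfy $J(s,t)=0$. A point $(x_0,y_0)$ is on at most $e$ of them, unless $t+sx_0-y_0$ divides $J$. At most $e$ points are exceptional in this way, and they have at most $l_1+e^2$ incidences with these lines. Hence

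$$b\,l_1\le em+l_1+e^2\le2em+l_1,$$

and $l_1\le4em/b\le0.01\,l$.

There are thus at most $0.13\,l$ good lines, a contradiction. ∎

For $x=x_1+ix_2\in\mathbb F$ put $\hat x=(x_1,x_2,\nu(x))\in\mathbb F_p^3$. For $S\subset\mathbb F$, let $\Lambda(S)$ be the number of quadruples $(w,x,y,z)\in S^4$ with $\hat w+\hat z=\hat x+\hat y$.

**Lemma 4** *If $|S|=m$, then $\Lambda(S)=O\big(m^2(\log p+m/p)\big)$.*

**Proof:** View $\mathbb F$ as the plane $\mathbb F_p^2$ with the dot product. The equation says that $z=x+y-w$ and $(x-w)\cdot(y-w)=0$. At most $2m^2$ solutions have $x=w$ or $y=w$.

In the other solutions, the lines $\ell=wx$ and $\ell'=wy$ are perpendicular. They are not parallel, because $\nu$ vanishes only at 0. Write $m_\ell=|\ell\cap S|$. At the cost of a factor 2, assume $m_{\ell'}\le m_\ell$.

Given $\ell$, there are at most $m_\ell$ choices of $x$. There are at most $m_\ell^2$ choices of $(w,y)$, and also at most $m$, since $y$ and $\ell$ determine $w$. Therefore

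$$\Lambda(S)\le2m^2+2\sum_{m_\ell\ge2}m_\ell\min(m_\ell^2,m).$$

Put $k_0=2C_0(1+m/p)$. Since $\sum_{m_\ell\ge2}m_\ell^2\le2m^2$, the lines with $m_\ell\le k_0$ contribute $O(k_0m^2)$.

For $k\ge k_0$, suppose $l$ lines have $k\le m_\ell<2k$. Lemma 3 gives $kl/2\le C_0((ml)^{2/3}+m)$, so $l=O(m^2/k^3+m/k)$. These lines contribute $O(m^2)$. There are $O(\log p)$ dyadic ranges of $k$. ∎

Let $\psi(t)=e^{2\pi it/p}$, and let $E_k$ be the matrix with entries $\psi(k\,\tau(x,y))$.

**Lemma 5** *If $k\not\equiv0\pmod p$, then $\|E_k\|_\infty\le2p$ and, for all $S,T$,*

$$\|(E_k)_{S,T}\|_4^4\le p^{3/2}\sqrt{\Lambda(S)\Lambda(T)} . \tag{15}$$

**Proof:** Modulo $p$ we have $\tau(x,y)=1+[\hat x,\hat y]$, where

$$[\xi,\zeta]=-2\xi_1\zeta_1+2\xi_2\zeta_2+\xi_3\zeta_3$$

is a nondegenerate bilinear form. Let $\rho_S(\xi)$ count the pairs in $S$ with $\hat x-\hat x'=\xi$, so that $\sum\rho_S^2=\Lambda(S)$. Expanding the trace gives

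$$\|(E_k)_{S,T}\|_4^4=\sum_{\xi,\zeta\in\mathbb F_p^3}\rho_S(\xi)\rho_T(\zeta)\,\psi(k[\xi,\zeta]).$$

The matrix $\psi(k[\xi,\zeta])$ is $p^{3/2}$ times a unitary matrix. This proves (15).

The entries of $E_k$ depend only on $xy$. Its singular values are therefore the magnitudes of the sums

$$\sum_{z\in\mathbb F^\times}\chi(z)\,\psi(k\,\nu(z-1)), \tag{16}$$

where $\chi$ runs over the characters of $\mathbb F^\times$. We bound them by a standard theorem on twisted exponential sums [AS93, Fu09], which we state for two variables.

> Let $f(u,v)$ be a Laurent polynomial over a finite field. Let $\Pi$ be the convex hull of its exponents and the origin, and suppose $\Pi$ has positive area. For each face of $\Pi$ not containing the origin, suppose that the partial derivatives of the part of $f$ on that face have no common zero with $uv\ne0$. Then, on $\mathbb G_m^2$ over the algebraic closure, the tensor product of the Artin–Schreier sheaf of $f$ with any Kummer sheaf has $H_c^j=0$ for $j\ne2$, and $\dim H_c^2=2\operatorname{area}(\Pi)$.

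The group $\mathbb F^\times$ consists of the $\mathbb F_p$-points of the torus $z_1^2+z_2^2\ne0$. By the trace formula, (16) is the alternating trace of Frobenius on the compactly supported cohomology of the rank one sheaf defined by the summand.

Over the algebraic closure, the coordinates $u=z_1+iz_2$ and $v=z_1-iz_2$ identify this torus with $\mathbb G_m^2$. The sheaf of $\chi$ becomes a Kummer sheaf, and $f=k(u-1)(v-1)$. Thus $\Pi$ is the unit square. Up to nonzero constants, the relevant parts of $f$ are $u$, $v$, $uv$, $uv-u$ and $uv-v$. Each has a partial derivative that is a nonzero monomial.

So only $H_c^2$ is nonzero, and it has dimension 2. By Deligne's theorem [Del80], its Frobenius eigenvalues have magnitude at most $p$. Hence (16) has magnitude at most $2p$. ∎

**Proof of Theorem 1:** We have $D_q(x,y)=g(\tau(x,y)/p)$, where $g(\theta)=\exp(2\pi i\lfloor q\theta\rfloor/q)$. On $\mathbb R/\mathbb Z$ this function has mean zero and total variation at most $2\pi$. Expand

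$$D_q=\sum_{|k|<p/2}c_kE_k,\qquad c_k=\frac1p\sum_{t=0}^{p-1}g(t/p)\,\psi(-kt).$$

Summation by parts gives $|c_k|\le\pi/(2|k|)$ for $k\ne0$. Comparing the Riemann sum with the integral gives $|c_0|\le2\pi/p$.

The matrix $E_0$ is all ones. Hence $\|c_0E_0\|_\infty\le2\pi p$ and

$$\|c_0(E_0)_{S,T}\|_4\le\frac{2\pi}p\sqrt{|S||T|}\le2\pi(|S||T|)^{1/4}.$$

By Lemmas 4 and 5 and the triangle inequality, $\|D_q\|_\infty=O(p\log p)$ and

$$\|(D_q)_{S,T}\|_4^4\le O\big(p^{3/2}\log^5p\big)\,|S||T|\left(1+\frac{|S|}p\right)^{1/2}\left(1+\frac{|T|}p\right)^{1/2}.$$

Thus Lemma 2 applies with $K=O(\log N)$ and $\gamma=O(N^{-1/4}\log^5N)$, uniformly in $q$.

If $q\ge3$, the matrix $H$ of net inputs is $\tfrac12$-aligned with $D_q$ and has rank at most $n+1$. If $q=2$, the matrix $\operatorname{Re}H$ is 1-aligned with $D_2$ and has rank at most $2(n+1)$. In both cases (6) gives the theorem, since $\tfrac12+\tfrac1{20}=\tfrac{11}{20}$. ∎

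**Corollary 1** *For primes $p\equiv3\pmod4$ and $N=p^2-1$, consider the $N\times N$ matrix with entry $+1$ when $\tau(x,y)<p/2$ and $-1$ otherwise. Its sign-rank is at least $cN^{11/20}/(\log N)^C$, for absolute constants $c,C>0$.*

**Proof:** This matrix is $D_2$. A real matrix with its signs is 1-aligned with it, so the preceding proof applies. ∎

Lemma 2 also has a form that mentions only operator norms.

**Corollary 2** *Let $D$ be an $N\times N$ sign matrix with $\|D\|_\infty\le K\sqrt N$. Suppose that every submatrix with at most $\lceil\sqrt N\rceil$ rows and at most $\lceil\sqrt N\rceil$ columns has operator norm at most $\delta\sqrt N$. Then the sign-rank of $D$ is at least $c\,\sqrt N\,\delta^{-1/5}/(K\log N)^C$, for absolute constants $c,C>0$.*

**Proof:** Let $|S|=s\sqrt N$ and $|T|=t\sqrt N$. Splitting into blocks gives $\|D_{S,T}\|_\infty^2\le\delta^2N(1+s)(1+t)$. Also $\|D_{S,T}\|_\infty^2\le K^2N$. Take the geometric mean of these bounds and use $\|M\|_4^4\le\|M\|_\infty^2\|M\|_2^2$. This gives (5) with $\gamma=K\delta$. ∎

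## 4 The Continuous-valued Perceptron

For a net input $h\ne0$, the Continuous Perceptron has output $h/|h|$. As in [Geo93], the output is accepted when its distance from the desired output is less than a tolerance $\epsilon$. No rounding of the task is needed now, and we take

$$D_\infty(x,y)=e^{2\pi i\,\tau(x,y)/p}. \tag{17}$$

**Theorem 2** *Let $p\equiv3\pmod4$ be prime, $N=p^2-1$, and $0<\epsilon<\sqrt2$. If a Continuous Perceptron with $n$ inputs produces all the outputs of $D_\infty$ within tolerance $\epsilon$, then*

$$n+1\ \ge\ c\left(\frac{1-\epsilon^2/2}{\log N}\right)^CN^{11/20},$$

*where $c,C>0$ are absolute constants.*

**Proof of Theorem 2:** We repeat the argument for Theorem 1 with two modifications.

1. Since $D_\infty=E_1$, no Fourier expansion is needed. Lemmas 4 and 5 give the hypotheses of Lemma 2 with $K=3$ and $\gamma=O(N^{-1/4}\log N)$.
2. If $|d|=1$ and $\big|d-h/|h|\big|<\epsilon$, then $\operatorname{Re}(\overline dh)>(1-\epsilon^2/2)|h|$. So (1) holds with $\eta=1-\epsilon^2/2$.

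The bound now follows from (6). ∎

Thus the lower bound survives a phase error of any fixed angle below $90^\circ$ in every output.

## 5 Discussion and Conclusion

The bounds allow every encoding of the objects and place no restriction on margin or precision. They therefore apply to every learning rule for these neurons, provided the same encoding serves all $N$ functions.

Corollary 1 also has a meaning outside neural networks. Up to an additive constant, $\log_2$ of the sign-rank is the unbounded-error communication complexity [PS86]. Suppose two parties hold $x$ and $y$, each written with $b=\lceil\log_2N\rceil$ bits. To decide whether $\tau(x,y)<p/2$ with private coins, and be right with probability above one half on every input, they must exchange $0.55\,b-O(\log b)$ bits. Forster's bound cannot give more than $b/2+O(1)$.

Corollary 2 applies beyond our example. Any family of Hadamard matrices whose submatrices of side $\lceil\sqrt N\rceil$ have norm $O(N^{1/2-\kappa})$, for a fixed $\kappa>0$, has sign-rank at least $N^{1/2+\kappa/5-o(1)}$. Paley matrices are conjectured to have such cancellation. Sum-product estimates were used in a similar spirit to pass the square-root threshold for restricted isometries [BDF+11].

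The result leaves a wide gap to the linear sign-rank of random matrices, and I do not expect $11/20$ to be the true exponent for these tasks. The method also gives no improvement for the Sylvester–Hadamard matrix, which has constant submatrices of side about $\sqrt N$.

## References

[AFR85] N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *Proc. 26th FOCS*, 277–280, 1985.

[AMY16] N. Alon, S. Moran and A. Yehudayoff. Sign rank versus VC dimension. In *Proc. 29th COLT*, 2016.

[AS93] A. Adolphson and S. Sperber. Twisted exponential sums and Newton polyhedra. *J. reine angew. Math.*, 443, 1993.

[BDF+11] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova. Explicit constructions of RIP matrices and related problems. *Duke Math. J.*, 159, 2011.

[Bou05] J. Bourgain. More on the sum-product phenomenon in prime fields and its applications. *Int. J. Number Theory*, 1, 2005.

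[Del80] P. Deligne. La conjecture de Weil II. *Publ. Math. IHÉS*, 52, 1980.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65, 2002.

[Fu09] L. Fu. Weights of twisted exponential sums. *Math. Z.*, 262, 2009.

[Geo93] G. M. Georgiou. The multivalued and continuous perceptrons. 1993.

[HHP+22] H. Hatami, P. Hatami, W. Pires, R. Tao and R. Zhao. Lower bound methods for sign-rank and their limitations. In *APPROX/RANDOM*, LIPIcs 245, 22:1–22:24, 2022.

[KN79] G. Kempf and L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Math. 732, 1979.

[Lew19] M. Lewko. An explicit two-source extractor with min-entropy rate near 4/9. *Mathematika*, 65, 2019.

[Lew26] M. Lewko. A Szemerédi–Trotter theorem in arbitrary fields. Preprint, 2026. Cited from memory, for attribution only.

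[PaS92] J. Pach and M. Sharir. Repeated angles in the plane and related problems. *J. Combin. Theory Ser. A*, 59, 1992.

[PoS70] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16, 1970.

[PS86] R. Paturi and J. Simon. Probabilistic communication complexity. *J. Comput. System Sci.*, 33, 1986.

[RS10] A. A. Razborov and A. A. Sherstov. The sign-rank of AC⁰. *SIAM J. Comput.*, 39, 2010.
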